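\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Var}{\operatorname{Var}}

\title{Tight Regret Exponents for Linear\\ Adaptive Sampling for Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Adaptive Sampling for Discovery (ASD), an algorithm labels $T$ of $n$ points, none of them twice, and competes with the best $T$ points. The known Bayesian regret guarantees for linear models grow like $\sqrt T$, as they do for bandits. We determine how far they can be improved. For well-conditioned pools in any fixed dimension $d\ge3$ and $T\le n/2$, the optimal regret is $\tilde\Theta(\min\{\sqrt T,n^{2/5}\})$. Averaged over the budgets up to $T$, it is $\tilde\Theta(\min\{\sqrt T,(n^2/T)^{1/3}\})$. The bandit rate is therefore optimal up to $T\approx n^{4/5}$ and no further. Our bounds use no gap or margin condition and are tight in the conditioning of the pool. The averaged bound is also tight in $d$ when $T\ge n/2$. The rates are attained by UCB after a short warm start. Information-directed sampling does not attain them: on one planar pool its regret is $\Omega(\sqrt T)$ over a range of budgets, for most of which UCB has regret $O(\log^3T)$.
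\end{abstract}

\section{Introduction}
A laboratory that screens molecules or reaction conditions gains nothing from finding the same candidate again. Xu, Shim, Tewari and Zimmerman \cite{xu} model this as Adaptive Sampling for Discovery (ASD). An algorithm labels $T$ different points from a pool of size $n$, and its regret is measured against the $T$ points with the largest expected labels. They adapt information-directed sampling (IDS) \cite{russo} to this problem and, for linear models, bound its Bayesian regret by $O(\sqrt{dHT})$, where $H$ is the entropy of the optimal list. Their first open question is whether the shrinking of the pool makes ASD easier than such bandit-like bounds suggest. In this paper we answer the question for linear models with matching upper and lower bounds.

\paragraph{Linear bandits.} When arms can be repeated, Bayesian regret of order $\sqrt T$ is unavoidable under a Gaussian prior, even if the arms form a circle \cite{rt}. See \cite{zhu} for recent refinements. Logarithmic Bayesian bounds are known \cite{atsidakou}, but they scale with an expected inverse gap and are not uniform over arm sets. Our hard instances combine the circle with arms that are informative but costly, a device we take from \cite{eoo,hao}.

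\paragraph{Sampling without replacement.} Vanchinathan et al.\ \cite{gpselect} run UCB without replacement, under the name GP-Select. With the Bayesian confidence intervals of \cite{srinivas}, their argument gives regret $\tilde O(\sqrt{dT})$. To our knowledge this is the best previous guarantee in our setting. The closest result to ours is due to Gaucher \cite{gaucher}, who showed that forbidding repetition can lower regret. For uniform covariates on $[0,1]$ and a mean function satisfying a Lipschitz condition and a margin condition, she obtains the rate $\tilde\Theta(n^{1/3})$ when $n^{2/3}\ll T\le n/2$. The margin condition limits the number of points close in value to the $T$-th best. Our pools may have a constant fraction of their points arbitrarily close to that value, and both the rates and the transition point are different.

\paragraph{Other related literature.} Our upper bound uses an anti-concentration inequality for submodular functions of Gaussian level sets. Its proof extends a monotonicity argument of Chernozhukov, Chetverikov and Kato \cite{cck} for Gaussian maxima. Kozbur \cite{kozbur} gives a related inequality for order statistics.

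\paragraph{Main contributions.} We find the optimal regret of linear ASD in fixed dimension, up to logarithms, as a function of the pool size, the budget and the conditioning (Theorem \ref{thm:main}). The upper bounds improve on $\sqrt T$ by a polynomial factor and are achieved by an efficient algorithm (Theorem \ref{thm:upper}). Two constructions show that no algorithm does better (Theorems \ref{thm:circle} and \ref{thm:highd}). A third shows that the $\sqrt T$ rate of IDS is a property of the algorithm, so a sharper analysis cannot remove it (Theorem \ref{thm:ids}).

\section{Formulation}
In this section we fix the model and state the optimal rates.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\ell=\log(2n)$. The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The symbol $\tilde\Theta$ also hides a factor of at most $\ell^2$, and $\tilde\Theta_d$ allows the constants to depend on $d$. We use $\E_t$, $\P_t$ and $\Var_t$ for the posterior before step $t$, and $\E_\theta$ and $\P_\theta$ for the law of the interaction given $\theta$.

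\paragraph{Linear ASD.} We use a Gaussian prior and Gaussian noise, as in the linear experiments of \cite{xu}. A \emph{pool} is a known list $x_1,\dots,x_n$ of vectors in the unit ball of $\R^d$, possibly with repetitions. The parameter is $\theta\sim\mathcal N(0,I_d)$, and point $i$ has mean $\mu_i=x_i^\top\theta$. At step $t$ the algorithm picks an unlabeled index $A_t$ and observes $Y_t=\mu_{A_t}+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$.

Let $\OPT_t(\theta)$ be the sum of the $t$ largest means. For a set $S$ of size $t$, define
\[
R(S,\theta)=\OPT_t(\theta)-\sum_{i\in S}\mu_i,\qquad R_t=R(\{A_1,\dots,A_t\},\theta),\qquad \BR(t,\cA)=\E R_t .
\]
Call $\tau$ a \emph{threshold} for budget $t$ if $|\{i:\mu_i>\tau\}|\le t\le|\{i:\mu_i\ge\tau\}|$. Then $\OPT_t(\theta)=t\tau+\sum_i(\mu_i-\tau)_+$, so
\begin{equation}\label{eq:threshold}
R(S,\theta)=\sum_{i\in S}(\tau-\mu_i)_++\sum_{i\notin S}(\mu_i-\tau)_+ .
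\end{equation}

\begin{defn}[Exploratory pool]
For $\kappa>0$, a pool is $\kappa$-exploratory if $\frac1n\sum_ix_ix_i^\top\succeq\kappa I_d$.
\end{defn}
Every pool that spans $\R^d$ is $\kappa$-exploratory for some $\kappa\le1/d$, so $\kappa$ simply measures its conditioning. A related quantity is used for sparse models in \cite{hao,xu}.

\paragraph{Fixed and averaged budgets.} Regret in ASD need not increase with the budget, since a point labeled too early stops being a mistake once the optimal set contains it. We therefore study two quantities, with suprema over $\kappa$-exploratory pools of $n$ points in $\R^d$:
\[
\mathcal R(T)=\sup_{\text{pool}}\ \inf_{\cA}\BR(T,\cA),\qquad
\overline{\mathcal R}(T)=\sup_{\text{pool}}\ \frac1T\sum_{t=1}^T\inf_{\cA}\BR(t,\cA).
\]
In the first, the pool may be tailored to the exact budget. In the second, one pool must be hard for many budgets.

\begin{thm}[Optimal rates]\label{thm:main}
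Let $d\ge3$, $n\ge16d$ and $0<\kappa\le1/(32d)$. Then
\begin{align}
\mathcal R(T)&=\tilde\Theta_d\Big(\min\Big\{\sqrt T,\ \big(n^2/\kappa\big)^{1/5}\Big\}\Big)&&\text{for }1\le T\le n/2,\label{eq:rate1}\\
\overline{\mathcal R}(T)&=\tilde\Theta_d\Big(\min\Big\{\sqrt T,\ \big(n^2/(\kappa T)\big)^{1/3}\Big\}\Big)&&\text{for }1\le T\le n,\label{eq:rate2}\\
\overline{\mathcal R}(T)&=\tilde\Theta\Big(\min\Big\{\sqrt{dn},\ \big(dn/\kappa\big)^{1/3}\Big\}\Big)&&\text{for }n/2\le T\le n.\label{eq:rate3}
\end{align}
\end{thm}

For constant $d$ and $\kappa$, the averaged rate rises like $\sqrt T$, peaks at $n^{2/5}$ when $T=n^{4/5}$, and then falls to $n^{1/3}$. The rate for a fixed budget stays at the peak. Dependence on the conditioning is necessary: for fixed $d$ and $\kappa\le n^{-1/2}$, both rates equal $\sqrt T$.

\paragraph{Connections to bandit problem.} Good conditioning alone does not explain these rates. The $\Omega(\sqrt T)$ bandit lower bound for the circle \cite{rt} also holds for an inscribed regular $n$-gon with $n\ge T$, because the benchmark changes by only $O(T/n^2)$. That arm set has constant $\kappa$. The improvement in Theorem \ref{thm:main} comes from the rule against repetition.

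\section{Warm-started UCB and Generic Regret Bound}
In this section we describe the algorithm and the three lemmas behind its analysis. The posterior before step $t$ is $\mathcal N(\hat\theta_t,\Lambda_t^{-1})$, where
\[
\Lambda_t=I+\sum_{s<t}x_{A_s}x_{A_s}^\top,\qquad\hat\theta_t=\Lambda_t^{-1}\sum_{s<t}x_{A_s}Y_s .
\]
Let $\|z\|_t^2=z^\top\Lambda_t^{-1}z$ and $\beta=\sqrt{10\ell}$. Algorithm \ref{alg} is GP-Select \cite{gpselect} preceded by a non-adaptive phase.

\begin{algorithm}[ht]
\caption{Warm-started UCB for Discovery}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} pool, horizon $T$, and a set $W\subset[n]$ of size $N\le T$.
\State Label the points of $W$.
\For{$t=N+1$ {\bfseries to} $T$}
\State Label an unlabeled point $i$ that maximizes $x_i^\top\hat\theta_t+\beta\|x_i\|_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis in \cite{xu} charges each step its gap to the best remaining point. That approach cannot go below $\sqrt T$ (Remark \ref{rmk:instant}). We instead view the algorithm as sorting the pool, and we measure the pairs that it puts in the wrong order.

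\begin{defn}[Inversion]
A pair $(p,q)$ is an inversion if $\mu_p>\mu_q$ and $q$ is labeled at one of the steps $N+1,\dots,T$ while $p$ is unlabeled. For $j\in\{1,2\}$, let $J_j$ be the sum of $(\mu_p-\mu_q)^j$ over all inversions.
\end{defn}

\begin{lem}\label{lem:generic}
Let $B=\max_i|\mu_i|$. For every labeling sequence,
\[
\max_{t\le T}R_t\le2NB+\sqrt{J_2}\qquad\text{and}\qquad\frac1T\sum_{t\le T}R_t\le2NB+\frac{J_1}{T}.
\]
\end{lem}

After the warm start, UCB can invert $p$ and $q$ only if $\theta$ is within a small distance $\delta$ of the hyperplane on which they tie. For fixed $p$, the squared gaps of its inversions are bounded by the information that these nearly tied points add to the clearly better points. Information is submodular. The next lemma shows that the nearly tied points carry only an $O(\delta)$ share of it on average, however they are correlated.

\begin{lem}[Submodular anti-concentration]\label{lem:anti}
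Let $(Z_i)_{i\in C}$ be a centered Gaussian vector with unit variances, and let $H(y)=\{i:Z_i>y\}$. Let $f$ be a nondecreasing submodular function on subsets of $C$ with $f(\emptyset)=0$. With $\Phi$ the standard normal distribution function, for all $a<b$,
\[
\E\big[f(H(a))-f(H(b))\big]\le\frac{\Phi(b)-\Phi(a)}{1-\Phi(a)}\,f(C).
\]
\end{lem}

Let $\cE$ be the event that $|z^\top(\theta-\hat\theta_t)|\le\beta\|z\|_t$ for all $t\le T$ and all $z$ of the form $x_i$ or $x_i-x_j$.

\begin{lem}\label{lem:inv}
Suppose that $\sum_{i\in W}x_ix_i^\top\succeq\nu I$ with $\nu>0$, and let $\delta=2\beta/\sqrt\nu$. Then Algorithm \ref{alg} satisfies
\[
\E[J_2\mathbf 1_\cE]\lesssim1+nd\delta\ell^3\qquad\text{and}\qquad\E[J_1\mathbf 1_\cE]\lesssim1+n\delta\ell^2\sqrt{dT}.
\]
\end{lem}

A random set $W$ gives $\delta\approx(\kappa N)^{-1/2}$. Balancing against the cost $N$ of the warm start yields the upper bounds.

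\begin{thm}\label{thm:upper}
For every $\kappa$-exploratory pool and every $T\le n$, each of the following holds for Algorithm \ref{alg} with a suitable set $W$, which can be found in expected polynomial time without labels:
\begin{align*}
\text{(a)}\quad&\E\max_{t\le T}R_t\lesssim\ell^{3/2}\min\Big\{\sqrt{dT},\ \big(d^2n^2/\kappa\big)^{1/5}\Big\},\\
\text{(b)}\quad&\frac1T\sum_{t\le T}\E R_t\lesssim\ell^{2}\min\Big\{\sqrt{dT},\ \big(dn^2/(\kappa T)\big)^{1/3}\Big\}.
\end{align*}
\end{thm}

\begin{rmk}
In (b), a single run serves all budgets $t\le T$, whereas our lower bounds let the algorithm know $t$. Also, regret is nonnegative. So the same algorithm keeps both guarantees, up to a factor $C$, under any prior whose density is at most $C$ times the Gaussian density.
\end{rmk}

\section{Lower Bounds under the Linear Model}
In this section we give three constructions. The first two apply to every algorithm and the third to IDS.

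\subsection{Fixed dimension}
The pool has three kinds of points. \emph{Fillers} are clearly good, but reveal nothing about the coordinates that matter. \emph{Vertices} form a small regular polygon, and the algorithm must locate its best arc. \emph{Probes} make the pool exploratory and help to locate the arc, but each costs a constant. We choose the radius so that learning from probes costs as much as learning from vertices alone.

\begin{thm}\label{thm:circle}
Let $d,n,\kappa$ be as in Theorem \ref{thm:main}, and let $1\le h\le n/16$ and $0\le F\le n/2$ be integers. There is a $\kappa$-exploratory pool such that, for every budget $t$ with $h/2\le t-F\le h$ and every algorithm $\cA$,
\[
\BR(t,\cA)\ge c_d\min\Big\{\sqrt h,\ \big(n^2/(\kappa h)\big)^{1/3}\Big\},
\]
where $c_d>0$ depends only on $d$.
\end{thm}

Here $F$ is the number of fillers. Taking $F=0$ gives the averaged rate. For a fixed budget $T$, fillers can absorb all but $h\approx(n^2/\kappa)^{2/5}$ of the labels, which is why $\mathcal R(T)$ stays at its peak.

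\subsection{Growing dimension}
To add up the regret of many polygons, we must stop them from interacting through the shared budget. Many copies of the zero vector achieve this by holding the threshold at $0$.

\begin{thm}\label{thm:highd}
Let $d,n,\kappa$ be as in Theorem \ref{thm:main}. There is a $\kappa$-exploratory pool such that, for every budget $t\in[2n/5,3n/5]$ and every algorithm $\cA$,
\[
\BR(t,\cA)\gtrsim\min\Big\{\sqrt{dn},\ (dn/\kappa)^{1/3}\Big\}.
\]
\end{thm}

\subsection{Information-directed sampling}
We recall the algorithm of \cite{xu}. For an unlabeled point $i$, its instant regret is $\Delta_t(i)=\E_t[\max_j\mu_j-\mu_i]$, with the maximum over unlabeled $j$. Let $U_t$ be the ranked list of the best $T-t+1$ unlabeled points. Let $g_t(i)$ be the posterior mutual information between $U_t$ and the label of $i$. Extend $\Delta_t$ and $g_t$ linearly to distributions. IDS draws $A_t$ from a distribution $\pi_t$ that minimizes $\Delta_t(\pi)^\lambda/g_t(\pi)$. The guarantees in \cite{xu} use $\lambda\in\{2,3\}$.

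\begin{thm}\label{thm:ids}
Fix $\lambda\ge1$. For every sufficiently large multiple $k$ of $100$, there is a $10^{-3}$-exploratory pool of at most $3k$ points in $\R^2$ on which
\begin{itemize}
\item[(a)] $\BR(T,\operatorname{IDS})\gtrsim\sqrt T/\lambda$ for every $T\in[k/2,k]$;
\item[(b)] Algorithm \ref{alg} with $W=\emptyset$ satisfies $\frac1k\sum_{T\le k}\E R_T\lesssim\log^3k$.
\end{itemize}
In particular, UCB has regret $O(\log^3T)$ for $99\%$ of the budgets in (a).
\end{thm}

The pool contains two nearly identical ladders of points. Interleaving them slightly wrongly causes instant regret at many steps, so IDS buys costly labels to learn the right order. That expense is wasted, because almost all of the misordered points belong to the optimal set anyway.

\begin{rmk}\label{rmk:instant}
On this pool, \emph{every} algorithm has $\E\sum_{t\le T}\Delta_t(A_t)\gtrsim\sqrt T/\lambda$ for $T\in[k/2,k]$, by Step 1 of the proof. The sum of instant regrets is thus an upper bound on $\BR$ that can be too large by a factor of nearly $\sqrt T$.
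\end{rmk}

\section{Discussion}
In fixed dimension, the shrinking pool improves the worst-case rate of linear discovery precisely when $T$ exceeds $(n^2/\kappa)^{2/5}$, up to logarithms. Several questions remain. First, the dependence on $d$ is tight in \eqref{eq:rate3}, but we have not determined it in \eqref{eq:rate1} or for small budgets in \eqref{eq:rate2}. Second, Theorem \ref{thm:circle} uses three dimensions, and the planar rates may be smaller. Third, Theorem \ref{thm:ids} concerns exact IDS, and we have not analyzed the variance-based approximation used in the experiments of \cite{xu}. It would be interesting to know whether IDS becomes optimal when its instant regret is replaced by a quantity based on \eqref{eq:threshold}.

\appendix

\section{Proof of Lemma \ref{lem:generic}}
For $t\le N$ we have $R_t\le2NB$. Now delete the first $N$ labeled points from the pool, and let $R'_s$ be the regret of the next $s$ choices in the reduced pool. An optimal set of size $t>N$ has at least $t-N$ points in the reduced pool, so $R_t\le2NB+R'_{t-N}$.

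Fix $s\le T-N$ and an optimal set of size $s$ in the reduced pool. Let $P$ be its points that are not among the $s$ choices, and let $Q$ be the choices outside it. These sets have the same size $j$, and every pair in $P\times Q$ is an inversion or a tie. If $j=0$ then $R'_s=0$. Otherwise, by Cauchy--Schwarz,
\[
R'_s=\frac1j\sum_{(p,q)\in P\times Q}(\mu_p-\mu_q)\le\Big(\sum_{(p,q)\in P\times Q}(\mu_p-\mu_q)^2\Big)^{1/2}\le\sqrt{J_2}.
\]

For the second claim, list the reduced pool in labeling order, followed by the unlabeled points in decreasing order of mean. The out-of-order pairs in this list are exactly the inversions. Sort the list by swapping adjacent out-of-order pairs. Each inversion $(p,q)$ is swapped once, and that swap raises exactly one prefix sum, by $\mu_p-\mu_q$. The $s$-th prefix sum rises by $R'_s$ in total. Hence $\sum_{s\le T-N}R'_s\le J_1$. \qed

\section{Proof of Lemma \ref{lem:anti}}
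Sort $C$ by decreasing $Z_i$, breaking ties by index. Let $P_i$ be the set of elements before $i$, and let $D_i=f(P_i\cup\{i\})-f(P_i)\ge0$. By telescoping,
\[
\sum_iD_i=f(C),\qquad f(H(a))-f(H(b))=\sum_iD_i\mathbf 1\{a<Z_i\le b\}.
\]
Fix $i$ and write $Z_j=c_jZ_i+\zeta_j$, where $c_j=\E Z_iZ_j\le1$ and the vector $\zeta$ is independent of $Z_i$. For fixed $\zeta$, each difference $Z_j-Z_i=\zeta_j-(1-c_j)Z_i$ is nonincreasing in $Z_i$. So $P_i$ shrinks as $Z_i$ grows, and $D_i$ is nondecreasing in $Z_i$ by submodularity. Thus $\E[D_i\mid Z_i=y]$ is nondecreasing in $y$, which gives
\[
\E[D_i\mid a<Z_i\le b]\le\E[D_i\mid Z_i>a]\le\frac{\E D_i}{1-\Phi(a)}.
\]
Multiply by $\Phi(b)-\Phi(a)$ and sum over $i$. \qed

\section{Upper Bounds}\label{app:upper}
We first collect three facts.

\emph{The event $\cE$.} Given the history, $z^\top(\theta-\hat\theta_t)\sim\mathcal N(0,\|z\|_t^2)$. A union bound gives $\P(\cE^c)\le2n^3e^{-\beta^2/2}\le n^{-2}$. Since $R_t\le\sum_i|\mu_i|$ and $\E\mu_i^2\le1$, Cauchy--Schwarz gives
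\begin{equation}\label{eq:bad}
\E\big[\max_{t\le T}R_t\,\mathbf 1_{\cE^c}\big]\le1.
\end{equation}

\emph{The UCB rule.} Suppose $\cE$ holds and $q$ is chosen at a step $t>N$ while $p$ is unlabeled. The rule gives $(x_p-x_q)^\top\hat\theta_t\le\beta(\|x_q\|_t-\|x_p\|_t)$. We apply $\cE$ to $x_p$ and $x_q$ separately, and then to $x_p-x_q$ together with the triangle inequality. This gives
\begin{equation}\label{eq:ucb}
\mu_p-\mu_q\le2\beta\|x_q\|_t\qquad\text{and}\qquad\mu_p-\mu_q\le2\beta\|x_p-x_q\|_t .
\end{equation}

\emph{Information.} Let $\Lambda(S)=I+\sum_{i\in S}x_ix_i^\top$ and $f(S)=\log\det\Lambda(S)\le d\ell$. Adding $q\notin S$ raises $f$ by $\log(1+x_q^\top\Lambda(S)^{-1}x_q)$, so $f$ is nondecreasing and submodular. Since $y\le2\log(1+y)$ on $[0,1]$,
\begin{equation}\label{eq:info}
\|x_{A_t}\|_t^2\le2\big[f(S\cup\{A_t\})-f(S)\big]\quad\text{for every }S\subseteq\{A_1,\dots,A_{t-1}\}.
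\end{equation}

\subsection{Proof of Lemma \ref{lem:inv}}
Pairs with $\|x_p-x_q\|\le n^{-2}$ contribute at most $1$ to each of $\E J_1$ and $\E J_2$. Call the other inversions \emph{far}. For each $p$, cover its far partners by $O(\ell)$ shells
\[
C=\{q:\rho/2<\|x_q-x_p\|\le\rho\},\qquad\rho=2,1,\tfrac12,\dots
\]
Fix $p$ and a shell $C$. For $q\in C$ let $Z_q=(\mu_q-\mu_p)/\|x_q-x_p\|$, which is standard normal, and define $H(\cdot)$ as in Lemma \ref{lem:anti}. Let $Q$ be the set of $q\in C$ for which $(p,q)$ is an inversion. We work on $\cE$.

For $t>N$ we have $2\beta\|z\|_t\le\delta\|z\|$. By \eqref{eq:ucb}, each $q\in Q$ has $-\delta\le Z_q<0$. Hence $Q\subseteq H(-\delta)\setminus H(4\delta)$ almost surely.

Next, every $i\in H(4\delta)$ is labeled before every $q\in Q$. Indeed,
\[
\mu_i-\mu_q>\mu_i-\mu_p>2\delta\rho\ge\delta\|x_i-x_q\|,
\]
so \eqref{eq:ucb} forbids choosing $q$ while $i$ is unlabeled.

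Now go through $Q$ in labeling order. Apply the first bound in \eqref{eq:ucb}, and then \eqref{eq:info} with $S$ equal to $H(4\delta)$ together with the earlier elements of $Q$. The sum telescopes:
\[
\sum_{q\in Q}(\mu_p-\mu_q)^2\le8\beta^2\big[f(H(4\delta)\cup Q)-f(H(4\delta))\big]\le8\beta^2\big[f(H(-\delta))-f(H(4\delta))\big].
\]
If $Q\ne\emptyset$, then all of $H(4\delta)\cup Q$ is labeled within $T$ steps. So the submodular function $f_0(S)=\min\{|S|,T\}$ satisfies
\[
|Q|\le f_0(H(-\delta))-f_0(H(4\delta)).
\]

The right-hand sides of the last two displays are nonnegative functions of $\theta$ alone. For $a=-\delta$ and $b=4\delta$, the factor in Lemma \ref{lem:anti} is at most $10\delta/\sqrt{2\pi}\le4\delta$. Their expectations are therefore at most $32\beta^2\delta d\ell$ and $4\delta T$.

Sum over $p$ and the shells. On $\cE$, the far inversions have expected total squared gap $O(nd\delta\ell^3)$ and expected number $O(nT\delta\ell)$. The first estimate is the claim for $J_2$. Cauchy--Schwarz applied to the two estimates gives the claim for $J_1$. \qed

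\subsection{Proof of Theorem \ref{thm:upper}}
First take $W=\emptyset$. Match the missed optimal points to the wrongly chosen ones and use \eqref{eq:ucb} and \eqref{eq:info}. On $\cE$ this gives the standard bound
\begin{equation}\label{eq:sqrt}
\max_{t\le T}R_t\le2\beta\sum_{t\le T}\|x_{A_t}\|_t\le\sqrt{8\beta^2Td\ell}\lesssim\ell\sqrt{dT}.
\end{equation}

Let $M=(d^2n^2/\kappa)^{1/5}$ in (a) and $M=(dn^2/(\kappa T))^{1/3}$ in (b). By \eqref{eq:bad} and \eqref{eq:sqrt}, we may assume $M\le\sqrt{dT}$. The product $\kappa M$ equals $d^2n^2/M^4$ in (a) and $dn^2/(TM^2)$ in (b). In both cases $\kappa M\ge n^2/T^2\ge1$, and in particular $M\geq 1$.

Put $N=\lceil8M\ell\rceil$. Since $\E B\le\sqrt{2\ell}$, we have $\E[2NB]\lesssim M\ell^{3/2}$. If $N\ge T$, this already bounds the regret of any algorithm, so assume $N<T$.

We use the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{tropp}. It states that if a list of positive semidefinite $d\times d$ matrices of norm at most $1$ has average $\succeq\kappa I$, then the sum of a uniformly random sublist of size $N$ is $\succeq(\kappa N/2)I$ with probability at least $1-de^{-\kappa N/8}$. Here that probability is at least $1-d/(2n)\ge1/2$. We draw $W$ repeatedly until the inequality holds.

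Lemma \ref{lem:inv} now applies with $\delta\le\sqrt{10/(\kappa M)}$. Together with Lemma \ref{lem:generic}, \eqref{eq:bad} and Jensen's inequality, it gives
\[
\E\max_{t\le T}R_t\lesssim\ell^{3/2}\Big(M+\frac{\sqrt{nd}}{(\kappa M)^{1/4}}\Big),\qquad
\frac1T\sum_{t\le T}\E R_t\lesssim\ell^2\Big(M+n\sqrt{\frac{d}{\kappa MT}}\Big).
\]
For the respective choices of $M$, the two terms in each bracket are equal. \qed

\section{Lower Bounds for All Algorithms}
We use two standard facts \cite[Lemma 15.1 and Theorem 14.2]{book}. If $S$ is the set of points whose labels have been observed, the laws of the history satisfy
\[
\mathrm{KL}(\P_\theta,\P_{\theta'})=\tfrac12\E_\theta\sum_{i\in S}\big(x_i^\top(\theta-\theta')\big)^2 .
\]
The Bretagnolle--Huber inequality states that $\P_\theta(E)+\P_{\theta'}(E^c)\ge\frac12\exp(-\mathrm{KL}(\P_\theta,\P_{\theta'}))$ for every event $E$.

\begin{lem}\label{lem:two}
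Fix $\theta,\theta'$, a budget $t$ and numbers $M,a,b>0$. Let $\cL,\cL'$ be nonnegative set functions such that, for every $S$ of size $t$,
\[
\cL(S)+\cL'(S)\ge aM,\qquad\sum_{i\in S}\big(x_i^\top(\theta-\theta')\big)^2\le b\big(1+\cL(S)/M\big).
\]
Then the set $S$ labeled by any algorithm satisfies $\E_\theta\cL(S)+\E_{\theta'}\cL'(S)\ge\min\{1,ae^{-b}/4\}M$.
\end{lem}
\begin{proof}
We may assume $\E_\theta\cL(S)\le M$, so the divergence is at most $b$. Apply the Bretagnolle--Huber inequality to $E=\{\cL(S)\ge aM/2\}$, and note that $\cL'(S)\ge aM/2$ on $E^c$.
\end{proof}

\begin{lem}\label{lem:rot}
Let $m$ be a multiple of $4$ and let $4/m\le\alpha_0\le1$. Let $\alpha$ be the least multiple of $2\pi/m$ with $\alpha\ge\alpha_0$. For $u\in\R^2$, let $u'$ be $u$ rotated by $2\alpha$. Then $\alpha\le3\alpha_0$. Moreover, if $V:\R^2\to[0,\infty)$ is positively homogeneous and invariant under rotation by $2\pi/m$, then
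\[
V(u)+V(u')-2V\big((u+u')/2\big)\ge\alpha_0^2V(u)/2 .
\]
\end{lem}
\begin{proof}
We have $\alpha\le\alpha_0+2\pi/m\le3\alpha_0$. Also $\alpha\le\pi/2$, because $\pi/2$ is a multiple of $2\pi/m$. The midpoint $(u+u')/2$ is $u$ rotated by $\alpha$ and scaled by $\cos\alpha\ge0$. So the left side equals $2(1-\cos\alpha)V(u)\ge\alpha^2V(u)/2$.
\end{proof}

\paragraph{Probes.} For $r\in(0,1]$, the probes are the $2(d-1)$ vectors $\frac12(\pm\sqrt r\,e_i-e_d)$ with $i<d$. Their outer products sum to a matrix $\succeq(r/2)I$. Suppose at least $n/4$ points of the pool are probes, divided as evenly as possible among the types. Then each type occurs at least $\lfloor n/(8d)\rfloor\ge n/(16d)$ times, so the pool is $\kappa$-exploratory whenever $r\ge32d\kappa$. If $|\theta_i|\le2$ and $\theta_d\ge4$, the probes for coordinate $i$ have mean at most $-1$.

\subsection{Proof of Theorem \ref{thm:circle}}
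\paragraph{Construction.} Set
\[
r=\max\{32d\kappa,h^{-1/2}\}\le1,\qquad L=\Big\lfloor\min\Big\{(r^2h)^{1/4},\frac n{16h}\Big\}\Big\rfloor\ge1,\qquad m=4hL\le\frac n4,
\]
\[
M=(hL^2/r)^{1/3}\ge1,\qquad\rho=L^2/M,\qquad\alpha_0=(rM)^{-1/2}.
\]
Since $\rho^3=rL^4/h\le r^3$ and $L^2\alpha_0^2=\rho/r=M^2/h$, we have
\begin{equation}\label{eq:par}
\rho\le r,\qquad\frac4m\le\alpha_0\le\frac1L,\qquad h\rho\alpha_0^2=M,\qquad\frac{\rho^2\alpha_0^2}{L^2}=\frac1h\le\frac1M .
\end{equation}
If $r=h^{-1/2}$, then $L=1$ and $M=\sqrt h$. Otherwise $r=32d\kappa$ and $M^3\ge\frac14\min\{h^{3/2},n^2/(256hr)\}$. So it suffices to prove a lower bound of order $M$, with a constant depending on $d$.

The pool consists of $F$ copies of the filler $e_d$, the vertices of a regular $m$-gon of radius $\rho$ centered at the origin in the $(e_1,e_2)$-plane, and $n-F-m\ge n/4$ probes. Write $u=(\theta_1,\theta_2)$ and
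\[
G=\{1\le\|u\|\le2,\ \ |\theta_i|\le2\text{ for }2<i<d,\ \ \theta_d\ge4\}.
\]
Fix $\theta\in G$. Obtain $\theta'\in G$ by replacing $u$ with the vector $u'$ of Lemma \ref{lem:rot}, and let $\bar\theta=(\theta+\theta')/2$. We verify Lemma \ref{lem:two} for $\cL=R(\cdot,\theta)$ and $\cL'=R(\cdot,\theta')$.

\paragraph{Separation.} Let $V(u)$ be the sum of the $t-F$ largest vertex means. At least $h$ vertices lie within angle $\pi h/m=\pi/(4L)$ of any direction. Hence the top $t-F$ vertex means are always nonnegative, and on $G$ we have $V(u)\ge(h/2)(\rho/2)$.

Under each of $\theta,\theta',\bar\theta$, fillers have mean at least $4$, vertices at most $2$, and probes at most $-1$. So at each of these parameters $\OPT_t$ equals $F\theta_d$ plus the value of $V$. Since $R(S,\bar\theta)\ge0$, Lemma \ref{lem:rot} and \eqref{eq:par} give
\[
R(S,\theta)+R(S,\theta')\ge\OPT_t(\theta)+\OPT_t(\theta')-2\OPT_t(\bar\theta)\ge h\rho\alpha_0^2/8=M/8 .
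\]

\paragraph{Information.} Let $\tau$ be the $t$-th largest mean under $\theta$, so that $\rho\|u\|\cos(\pi/(4L))\le\tau\le2$. Let $\mu_i'=x_i^\top\theta'$. For a vertex at angle $\psi\in[0,\pi]$ from $u$,
\[
|\mu_i-\mu_i'|\le4\rho\alpha(\psi+2\alpha),\qquad\tau-\mu_i\ge\rho\|u\|\big(\psi^2/5-L^{-2}\big).
\]
The second bound gives $\rho\psi^2\le5(\tau-\mu_i)_++5\rho L^{-2}$. Using \eqref{eq:par} and $\rho\alpha_0^2\le r\alpha_0^2=1/M$,
\[
(\mu_i-\mu_i')^2\lesssim\rho^2\alpha_0^2(\psi^2+L^{-2})\lesssim\frac{(\tau-\mu_i)_+}{M}+\frac1h .
\]
For a probe, $(\mu_i-\mu_i')^2\lesssim r\alpha_0^2\le(\tau-\mu_i)_+/M$. For a filler, $\mu_i=\mu_i'$.

Each filler outside $S$ contributes at least $1$ to \eqref{eq:threshold}, so $S$ contains at most $h+R(S,\theta)$ vertices. Summing over $S$ and using \eqref{eq:threshold} and $1/h\le1/M$,
\[
\sum_{i\in S}(\mu_i-\mu_i')^2\lesssim1+R(S,\theta)/M .
\]

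Lemma \ref{lem:two} gives $\E_\theta R_t+\E_{\theta'}R_t\gtrsim M$. The map $\theta\mapsto\theta'$ preserves both $G$ and the prior. Integrating over $G$ yields $\BR(t,\cA)\gtrsim\P(G)M$, and $\P(G)>0$ depends only on $d$. \qed

\subsection{Proof of Theorem \ref{thm:highd}}
Let $k=\lfloor(d-1)/2\rfloor\ge d/4$ and $m=4\lfloor n/(16k)\rfloor\ge8$. Set
\[
r=\max\{32d\kappa,m^{-1/2}\},\qquad M=(m/r)^{1/3},\qquad\rho=1/M,\qquad\alpha_0=(rM)^{-1/2}=(mr^2)^{-1/6}.
\]
Then $4/m\le m^{-1/6}\le\alpha_0\le1$, $m\rho\alpha_0^2=M$ and $m\rho^2\alpha_0^2=1$.

For each $j\in[k]$, place a centered regular $m$-gon of radius $\rho$ in the $(e_{2j-1},e_{2j})$-plane. These use at most $n/4$ points. Add $\lceil n/4\rceil$ probes and fill the rest of the pool with zero vectors. The polygons are centrally symmetric and $n\ge48$. So for every $\theta$, at most $n/8+\lceil n/4\rceil\le2n/5$ means are positive, and the same bound holds for negative means. Thus $0$ is a threshold for every $t\in[2n/5,3n/5]$.

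Let $\cL_j(S,\theta)$ be the part of \eqref{eq:threshold}, with $\tau=0$, that comes from polygon $j$ and the probes for coordinates $2j-1$ and $2j$. Then $R(S,\theta)\ge\sum_j\cL_j(S,\theta)$. Fix $j$, write $u=(\theta_{2j-1},\theta_{2j})$, and let $G_j=\{1\le\|u\|\le2,\ \theta_d\ge4\}$. For $\theta\in G_j$, obtain $\theta'$ by rotating $u$ as in Lemma \ref{lem:rot}.

Let $V(u)$ be the sum of $(\mu_i)_+$ over polygon $j$, so that $V(u)\ge(m/4)(\rho/2)$ on $G_j$. The polygon's part of $\cL_j$ equals $V(u)$ minus the sum of the means of its vertices in $S$. This part is nonnegative at the midpoint of $\theta$ and $\theta'$. Lemma \ref{lem:rot} therefore gives
\[
\cL_j(S,\theta)+\cL_j(S,\theta')\ge m\rho\alpha_0^2/16=M/16 .
\]

Only polygon $j$ and its probes change mean between $\theta$ and $\theta'$. The squared changes over the whole polygon sum to $O(m\rho^2\alpha_0^2)=O(1)$. Each of these probes in $S$ has squared change $O(r\alpha_0^2)=O(1/M)$ and adds at least $1$ to $\cL_j(S,\theta)$. So Lemma \ref{lem:two} applies with universal $a$ and $b$.

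Since $\P(G_j)$ is a universal constant, integrating gives $\E\cL_j\gtrsim M$. Hence
\[
\BR(t,\cA)\gtrsim kM=k\min\Big\{\sqrt m,\ \Big(\frac m{32d\kappa}\Big)^{1/3}\Big\}\gtrsim\min\Big\{\sqrt{dn},\ (dn/\kappa)^{1/3}\Big\}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}
All upper bounds follow from Theorem \ref{thm:upper}.

For \eqref{eq:rate1}, apply Theorem \ref{thm:circle} with $h=\lfloor\min\{T,n/16,(n^2/\kappa)^{2/5}\}\rfloor$, $F=T-h$ and $t=T$. The minimum in that theorem then equals $\sqrt h\gtrsim\min\{\sqrt T,(n^2/\kappa)^{1/5}\}$.

For \eqref{eq:rate2}, take $F=0$ and $h=\min\{T,\lfloor n/16\rfloor\}\ge T/32$. The budgets in $[h/2,h]$ form a constant fraction of $[T]$.

For \eqref{eq:rate3}, apply Theorem \ref{thm:highd} to the budgets in $[2n/5,n/2]$. \qed

\section{Proof of Theorem \ref{thm:ids}}
Let $\varepsilon\in(0,1)$ be a constant to be chosen in terms of $\lambda$, and set $\eta=\varepsilon k^{-1/4}$ and $m=\eta^2k=\varepsilon^2\sqrt k$. Throughout, $k$ is large in terms of $\varepsilon$, and implied constants depend on neither $\varepsilon$ nor $\lambda$. With $s_j=\frac12-\frac j{4k}$, the pool is
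\[
a_j=(s_j,0),\quad b_j=(s_j,\eta)\quad(j\in[k]),\qquad z_j=(0,s_j)\quad(j\in[k/20]).
\]
In this section we call the $a_j$ and $b_j$ \emph{ladder points} and the $z_j$ \emph{probes}. Since $s_j\ge1/4$, the $a_j$ and $z_j$ alone make the pool $10^{-3}$-exploratory.

\subsection{Regret of IDS}
Let $G=[1,2]\times[-2,-1]$ and $\mathcal I=\{t:k/100<t\le k/20\}$. Let $P$ be the number of probes labeled in the first $k/20$ steps. On $G$, ladder points have positive mean and probes have mean at most $-1/4$, so $R_T\ge P/4$ by \eqref{eq:threshold}. We show that $\P(\theta\in G,\ P>m)$ is at least a universal constant.

Let $\xi_t(\theta)$ be the gap under $\theta$ between the best unlabeled point and $A_t$. Then $\E_t\xi_t(\theta)=\Delta_t(\pi_t)$.

\paragraph{Step 1: instant regret is unavoidable.} Define the event
\[
E_\theta=\{P>m\}\cup\Big\{\sum_{t\in\mathcal I}\xi_t(\theta)\ge\sqrt k/800\Big\}.
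\]
We claim that there is a universal $p_0>0$ such that every algorithm satisfies
\begin{equation}\label{eq:p0}
\P(\theta\in G,\ E_\theta)\ge p_0 .
\end{equation}

Fix $\theta\in[1,2]\times[-2,-3/2]$ and let $\theta'=\theta+(0,m^{-1/2})\in G$. Passing to $\theta'$ raises the mean of each $b_j$ by $w=k^{-1/2}$ and leaves the $a_j$ unchanged. The difference
\[
(a_{j+i}-b_j)^\top\theta=-i\theta_1/(4k)-\eta\theta_2
\]
does not depend on $j$, and it moves with $i$ in steps of at most $w/2$. Choose an integer $i$ that puts it in $[w/4,3w/4]$. Then $|i|\le4k(2\eta+w)=o(k)$.

Pair $b_j$ with $a_{j+i}$ whenever both exist. This leaves $2|i|$ ladder points unpaired. Say that a step \emph{opens} a pair if it labels one member while the other is unlabeled. Opening with $b_j$ gives $\xi_t(\theta)\ge w/4$, and opening with $a_{j+i}$ gives $\xi_t(\theta')\ge w/4$.

If $P\le m$, at least $(k/20-m-2|i|)/2$ of the first $k/20$ steps open a pair. At least $k/100$ of these lie in $\mathcal I$, so $\sum_{t\in\mathcal I}(\xi_t(\theta)+\xi_t(\theta'))\ge\sqrt k/400$. Thus every history lies in $E_\theta\cup E_{\theta'}$.

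Stop the interaction after step $k/20$, or earlier at the moment the number of chosen probes exceeds $m$, without revealing that last label. The stopped history determines both events. Its laws under $\theta$ and $\theta'$ have divergence at most $(m+\eta^2k)/(2m)=1$. By the Bretagnolle--Huber inequality, $\P_\theta(E_\theta)+\P_{\theta'}(E_{\theta'})\ge1/(2e)$. The prior density is bounded below on $G$, so integrating over $\theta$ proves \eqref{eq:p0}.

On $G$, labeling a probe gives $\xi_t(\theta)\ge1/4$. So \eqref{eq:p0} also proves Remark \ref{rmk:instant}, with $\varepsilon$ as chosen in Step 3.

\paragraph{Step 2: probes are far more informative than ladder points.} Let $K=4/\sqrt{p_0}$. Call a step $t\in\mathcal I$ \emph{regular} if
\[
\text{(i) at most $m$ probes were labeled before it,}\qquad\text{(ii) }\E_t\theta_1\ge\tfrac12,\qquad\text{(iii) }\E_t\|\theta\|^2\le K^2 .
\]
Regularity is determined by the history before step $t$. Write $v=\Var_t(\theta_2)\le1$ and $\zeta=\theta-\hat\theta_t$.

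Under (i), $v\ge1/(\Lambda_t)_{22}\ge1/(3m)$, so $1/k\le3\eta^2v$. Also, at least $k/200$ ladder points have been labeled, and each ladder point $x$ satisfies $(x^\top\zeta)^2\ge\zeta_1^2/32-\eta^2\zeta_2^2$. Since $\E_t[\zeta^\top\Lambda_t\zeta]=2$, condition (i) implies
\begin{equation}\label{eq:var}
\Var_t(\theta_1)\le32\big(400/k+\eta^2v\big)\lesssim\eta^2v .
\end{equation}
The list $U_t$ is a function of $\theta$ given the history, so $g_t(x)\le\frac12\Var_t(x^\top\theta)$ by data processing. Hence at a regular step
\begin{equation}\label{eq:gup}
g_t(x)\lesssim\eta^2v\ \text{ for ladder points},\qquad g_t(z)\le v\ \text{ for probes}.
\end{equation}

We now show that $U_t$ nearly determines $\theta_2$ at a regular step. Let $\Omega=\{\theta_1\ge1/4,\ |\theta_2|\le\eta^{-1/2}\}$. By (ii), (iii), \eqref{eq:var} and Gaussian tails, $\P_t(\Omega^c)\le k^{-10}$.

On $\Omega$ put $y=4k\eta\theta_2/\theta_1$, so that $|y|\le16k\sqrt\eta=o(k)$. The point $b_j$ has a larger mean than $a_{j+i}$ exactly when $y>-i$. A ladder point of index at most $k/6$ therefore has rank at most
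\[
k/3+|y|+k/20\le0.45k\le T-t+1
\]
in the whole pool, and it appears in $U_t$ if it is unlabeled. For each integer $i$ with $|i|\le16k\sqrt\eta+1$, there are more than $k/20$ disjoint pairs $(a_{j+i},b_j)$ with both indices at most $k/6$. One of them is entirely unlabeled, and its order in $U_t$ reveals whether $y>-i$. So, almost surely on $\Omega$, the list determines $y$ to within $1$.

Consequently there is a function $\phi$ of $U_t$ and the history with $|\phi|\le4\eta^{-1/2}$ everywhere and $|\phi-\theta_2/\theta_1|\le1/(k\eta)$ almost surely on $\Omega$. On $\Omega$,
\[
|\phi\,\E_t\theta_1-\theta_2|\le4\eta^{-1/2}|\zeta_1|+\theta_1/(k\eta).
\]
Using \eqref{eq:var} on $\Omega$ and Cauchy--Schwarz on $\Omega^c$,
\[
\E_t\big(\phi\,\E_t\theta_1-\theta_2\big)^2\lesssim\eta v+\frac{K^2}{km}+\frac{K^2}{\eta k^5}.
\]
Since $v\ge1/(3m)$, the left side is at most $v/2$ for large $k$.

The label of a probe $z=(0,s)$ is Gaussian with posterior variance $1+s^2v$. Given $U_t$, it can be predicted with mean squared error at most $1+s^2v/2$. Gaussians maximize entropy at a given variance, so
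\begin{equation}\label{eq:glow}
g_t(z)\ge\frac12\log\frac{1+s^2v}{1+s^2v/2}\ge\frac v{128}.
\end{equation}

\paragraph{Step 3: IDS must label many probes.} At a regular step there is an unlabeled probe $z$, and $\Delta_t(z)\le2K$ by (iii). Suppose $\Delta_t(\pi_t)>0$. The minimal ratio is finite by \eqref{eq:glow}, so $g_t(\pi_t)>0$. Moving $\pi_t$ toward the point mass at $z$ cannot decrease the logarithm of the ratio, which gives
\[
\lambda\Big(\frac{\Delta_t(z)}{\Delta_t(\pi_t)}-1\Big)\ge\frac{g_t(z)}{g_t(\pi_t)}-1 .
\]
Since $\lambda\ge1$, this and \eqref{eq:gup}--\eqref{eq:glow} imply
\[
\Delta_t(\pi_t)\le\lambda\Delta_t(z)\frac{g_t(\pi_t)}{g_t(z)}\lesssim\lambda\big(\pi_t(\text{probes})+\eta^2\big).
\]
The conclusion is trivial when $\Delta_t(\pi_t)=0$. By (i), at most $m+1$ regular steps label a probe. Therefore
\begin{equation}\label{eq:idsup}
\E\sum_{t\text{ regular}}\xi_t(\theta)\lesssim\lambda(m+1+\eta^2k)\lesssim\lambda\varepsilon^2\sqrt k .
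\end{equation}

Suppose that $\P(\theta\in G,\ P>m)<p_0/2$. By \eqref{eq:p0}, with probability at least $p_0/2$ we have $\theta\in G$, $P\le m$ and $\sum_{t\in\mathcal I}\xi_t(\theta)\ge\sqrt k/800$. On this event, (i) holds throughout $\mathcal I$. A failure of (ii) requires $|\zeta_1|>1/2$ at a step satisfying (i), which has probability $o(1)$ by \eqref{eq:var}, Gaussian tails and a union bound. By Doob's maximal inequality, (iii) ever fails with probability at most $2/K^2=p_0/8$.

So the left side of \eqref{eq:idsup} is at least $(p_0/4)\sqrt k/800$. This is a contradiction when $\varepsilon^2=c/\lambda$ for a small universal $c>0$. With this choice of $\varepsilon$,
\[
\BR(T,\operatorname{IDS})\ge\frac{p_0}2\cdot\frac m4\gtrsim\frac{\sqrt T}\lambda .
\]

\subsection{Regret of UCB}
Run Algorithm \ref{alg} with $W=\emptyset$ for $k$ steps, and let $w_t=2\beta\|x_{A_t}\|_t$. By \eqref{eq:info}, $\sum_tw_t^2\lesssim\ell^2$.

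Put $\sigma=\min\{|\theta_1|,|\theta_2|\}$. The means form three arithmetic progressions with steps at least $\sigma/(4k)$. So an interval of length $w$ contains at most $3(1+4kw/\sigma)$ of them. On $\cE$, every inversion $(p,A_t)$ has gap at most $w_t$ by \eqref{eq:ucb}. Lemma \ref{lem:generic} then gives
\[
\frac1k\sum_{T\le k}R_T\le\frac3k\sum_{t\le k}w_t\Big(1+\frac{4kw_t}\sigma\Big)\lesssim\ell+\frac{\ell^2}\sigma .
\]
Since $\P(\sigma\le y)\le2y$, we have $\E[\sigma^{-1}\mathbf 1\{\sigma\ge1/k\}]\lesssim\log k$. The event $\cE\cap\{\sigma<1/k\}$ contributes $O(\ell/\sqrt k)$ by \eqref{eq:sqrt}, and $\cE^c$ contributes at most $1$ by \eqref{eq:bad}. The expected average is therefore $O(\log^3k)$. The final sentence of the theorem follows from Markov's inequality over the budgets. \qed

\end{document}
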